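# The Defense of Arbitrary Networks in General Lotto Games: Exact Equilibria and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender and an attacker spread resources over the nodes of a network, subject to budgets that hold in expectation. A link survives only if the defender wins both of its ends. Aghajan, Paarporn and Marden solved this Network General Lotto game on bipartite graphs and bounded its value on other graphs. We solve it on every graph with at least one edge, for all positive budgets $X$ (defender) and $Y$ (attacker). The value is the minimum of an explicit convex function over a polytope generated by the orderings of the nodes. Any minimizing distribution over orderings gives equilibrium strategies in closed form, and the defender's equilibrium marginals are unique. This solution extends to all normalized nonnegative supermodular objectives. We derive formulas for complete graphs and odd cycles, and the best possible upper bounds in terms of the number of nodes or the chromatic number. The value equals the bipartite payoff exactly when the fractional chromatic number is at most $\max\{2,X/Y\}$. Finally, for every fixed budget ratio, it is NP-hard to approximate the value within some positive additive constant.

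## I. Introduction

A link in a communication or supply network is useful only while the facilities at both of its ends are working. The worth of protecting one facility therefore depends on what happens at its neighbors. An operator with a limited security budget has to account for this dependence, and so does an adversary.

Aghajan, Paarporn and Marden [1] modeled this conflict by the *Network General Lotto game*. Each node goes to the player who sends more resources to it, and the defender earns the fraction of edges whose two endpoints it holds. Their main theorem gives an equilibrium on every bipartite graph, with a payoff that does not depend on the graph. For other graphs they prove lower and upper bounds, whose ratio can approach two, and they leave the equilibrium open.

In this paper, we determine an equilibrium on every graph. In the bipartite solution, the attacker picks one side of the bipartition at random. We show that in general it should pick a random *ordering* of the nodes, and attack a node more heavily when more of its neighbors precede it.

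### A. First illustrative examples

Suppose that both players have 5 units of resources. On any bipartite graph the defender then earns $1/4$.

(a) On the triangle, the bounds of [1] place the value in $[1/4,1/3]$. Consider three levels of effort: zero, a uniform amount in $[0,2]$, and a uniform amount in $[2,6]$. In equilibrium, the attacker assigns the three levels to the three nodes in random order. The defender picks one level at random, draws one amount from it, and sends that amount to every node. The value is $5/18$.

(b) On the ring with five nodes, the bounds of [1] give $[1/4,2/5]$. The value is $13/50$.

(c) On the complete graph with $n$ nodes, the upper bound of [1] tends to $1/2$. The value is $(2n-1)/(6n)$, which tends to $1/3$, and no network gives the defender more than $1/3$.

The effect of the topology also depends on the budgets. If the defender's budget is raised to 15, the triangle and the five-node ring both have value $2/3$, as does every bipartite graph.

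### B. Our contributions

Our main result (Theorem 3.1) removes the bipartite assumption from the main theorem of [1]. For all positive budgets, it expresses the value as a convex program in $2|E|$ variables and constructs both players' strategies from any optimal distribution over orderings. It also shows that all equilibrium strategies of the defender have the same marginals. Theorem 3.2 extends these conclusions to normalized nonnegative supermodular objectives, which include weighted graphs and hypergraphs.

We then determine how the topology affects the value. Theorem 4.1 gives closed forms for complete graphs, odd cycles, and certain graphs built from cliques. Theorem 4.2 identifies exactly when the lower bound of [1] is attained. It also replaces the upper bound of [1] by the optimal one, which is strictly smaller for every $n\ge 3$ and all positive budgets.

Our polytope is generated by $n!$ orderings, so Theorem 3.1 is not a polynomial-time algorithm. Theorem 6.1 shows that no such algorithm exists unless P = NP. For each fixed budget ratio, even approximating the value within a small enough constant is NP-hard.

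### C. Related work

General Lotto games with additive objectives are solved in [5], [8], [11], and weakest-link objectives are treated by Kovenock and Roberson [7]. The survey [13] covers later developments. The networked model of [16] concerns routing several resource types against several attack types, and is a different game. The closest work to ours is [1]. To our knowledge, its bounds are the best published for non-bipartite graphs.

Our analysis uses several known ideas. A defender driven by a single random sample already appears in [1], [7]. The marginal vectors of a supermodular function, and their relation to threshold sets, are due to Edmonds [3], Shapley [15] and Lovász [9]. Strategies in which higher types bid on higher intervals are familiar from all-pay auctions [17] and from Lotto games with private information [12]. In our game, the attacker generates its own "types" by drawing an ordering. The key step is to show that the optimality condition for the distribution of this ordering is exactly what the defender needs to secure the same payoff.

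The auxiliary problem in Lemma 5.2 is a multi-marginal transport problem. Altschuler and Boix-Adserà [2] proved such problems hard for supermodular costs with binary marginals. Our marginals are fixed and uniform, and we give a separate reduction.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Random allocations, samples and ranks are in bold. The degree of node $i$ is $d_i$, and $\chi(G)$ is the chromatic number. The fractional chromatic number $\chi_f(G)$ is the least $c$ such that some random independent set contains each node with probability at least $1/c$. A graph with at least one edge has $\chi_f(G)\le2$ if and only if it is bipartite.

## II. Problem Formulation

Let $G=(V,E)$ be a simple graph with $V=[n]$ and $m=|E|\ge1$. The defender $\mathcal X$ has budget $X>0$ and the attacker $\mathcal Y$ has budget $Y>0$. A player with budget $Z$ chooses a distribution on $\mathbb R^n_+$ from

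$$\mathbb F(Z)=\Big\{F:\ \mathbb E_{\mathbf z\sim F}\Big[\sum_i \mathbf z_i\Big]\le Z\Big\}.\tag{1}$$

For $S\subseteq V$, let $f_G(S)$ be the fraction of edges with both endpoints in $S$. Under allocations $x$ and $y$, the defender receives

$$\pi_{\mathcal X}(x,y)=f_G(\{i:x_i\ge y_i\}),\tag{2}$$

and the attacker receives $1-\pi_{\mathcal X}(x,y)$. The players randomize independently, and $\pi_{\mathcal X}$ also denotes the expected payoff. We refer to this game as $(X,Y,G)$.

**Definition 2.1.** A pair $(F^*_{\mathcal X},F^*_{\mathcal Y})\in\mathbb F(X)\times\mathbb F(Y)$ is an *equilibrium* if, for all $F_{\mathcal X}\in\mathbb F(X)$ and $F_{\mathcal Y}\in\mathbb F(Y)$,

$$\pi_{\mathcal X}(F_{\mathcal X},F^*_{\mathcal Y})\le\pi_{\mathcal X}(F^*_{\mathcal X},F^*_{\mathcal Y})\le\pi_{\mathcal X}(F^*_{\mathcal X},F_{\mathcal Y}).$$

The defender's security value is $S^*(G)=\sup_{F_{\mathcal X}}\inf_{F_{\mathcal Y}}\pi_{\mathcal X}(F_{\mathcal X},F_{\mathcal Y})$, where the budgets are omitted from the notation. It equals the defender's payoff in any equilibrium. Define

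$$\gamma=\begin{cases}1-\frac YX,&X\ge2Y,\\ \frac X{4Y},&X<2Y,\end{cases}\qquad \gamma_n=\begin{cases}1-\frac{n}{2(n-1)}\frac YX,&X\ge\frac n{n-1}Y,\\ \frac{n-1}{2n}\frac XY,&X<\frac n{n-1}Y.\end{cases}\tag{3}$$

Theorems 3.1 and 4.1 of [1] state that $S^*(G)=\gamma$ for bipartite $G$, and that $\gamma\le S^*(G)\le\gamma_n$ for all $G$. Our proofs do not rely on these results.

## III. Arbitrary Networks

Throughout, $\tau=Y/X$. The budgets enter the value only through the Huber function [6] and its derivative,

$$H(p)=\begin{cases}\dfrac{p^2}{2\tau},&0\le p\le\tau,\\[1ex] p-\dfrac\tau2,&p\ge\tau,\end{cases}\qquad h(p)=H'(p)=\min\{p/\tau,1\}.\tag{4}$$

The network enters through the following polytope.

**Definition 3.1.** For an ordering $\sigma$ of $V$, the *back-degree* $d_i^\sigma$ is the number of neighbors of $i$ that precede $i$. The *profile* of a probability distribution $\mu$ on orderings is the vector with coordinates

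$$p_{ik}=\mathbb P_{\sigma\sim\mu}(d_i^\sigma\ge k),\qquad i\in V,\ 1\le k\le d_i.$$

The set of all profiles is a polytope $\mathcal P(G)\subseteq[0,1]^{2m}$. By convention, $p_{i0}=1$ and $p_{i,d_i+1}=0$.

### A. Equilibrium characterizations

**Theorem 3.1.** *Every Network General Lotto game $(X,Y,G)$ has an equilibrium, and the defender's equilibrium payoff is*

$$S^*(G)=\min_{p\in\mathcal P(G)}\ \frac1m\sum_{i\in V}\sum_{k=1}^{d_i}H(p_{ik}).\tag{5}$$

*Let $\mu$ be any distribution whose profile $p$ attains the minimum. Put $g_{ik}=h(p_{ik})$ and*

$$\xi_i(u)=\frac{2\sum_{k=1}^{d_i}(g_{ik}-u)_+}{\sum_{j\in V}\sum_{k=1}^{d_j}g_{jk}^2},\qquad u\ge0.\tag{6}$$

*Then the following strategies form an equilibrium.*

- *The defender draws $\mathbf u\sim\mathrm{Unif}[0,1]$ and allocates*
$$\mathbf x_i=X\,\xi_i(\mathbf u),\qquad i\in V.\tag{7}$$
- *The attacker independently draws $\sigma\sim\mu$ and $\mathbf u'\sim\mathrm{Unif}[0,1]$. At each node $i$, with $k=d_i^\sigma$, it allocates*
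$$\mathbf y_i=X\,\xi_i(\mathbf t_i/\tau),\qquad\text{where }\ \mathbf t_i=p_{i,k+1}+(p_{ik}-p_{i,k+1})\,\mathbf u'.\tag{8}$$

*They remain an equilibrium, with the same payoff, under any other rule for breaking ties at the nodes. Moreover, every equilibrium strategy of the defender has the same one-dimensional marginals as (7).*

Each edge is counted in exactly one back-degree, so $\mathcal P(G)$ lies in the hyperplane $\sum_{i,k}p_{ik}=m$. By Carathéodory's theorem, the attacker needs at most $2m$ orderings.

When $X\le Y$, only the quadratic branch of $H$ is used, and (5) becomes

$$S^*(G)=\frac{X}{2mY}\min_{p\in\mathcal P(G)}\|p\|_2^2 .$$

The point of $\mathcal P(G)$ nearest to the origin thus solves the game for all such budgets.

### B. Interpretation of equilibrium strategies

An ordering makes each edge the responsibility of its later endpoint. The attacker treats node $i$ as a battlefield worth $d_i^\sigma$ edges. A larger back-degree gives a smaller *rank* $\mathbf t_i$, and hence a weakly larger allocation. Nodes with back-degree zero, or with rank at least $\tau$, receive nothing. Since $H$ is convex, the program (5) favors distributions that keep the defender uncertain about where the responsibility lies.

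The defender raises and lowers all of its allocations together. In the bipartite solution of [1], its allocation moves at constant speed along the ray spanned by the degree vector. In general it follows the piecewise linear curve (6).

To recover the bipartite solution, let $\mu$ place one side of the bipartition before the other, choosing each side with probability $1/2$. Then all $p_{ik}$ equal $1/2$, which is optimal by Jensen's inequality. The value is $2H(1/2)=\gamma$, and (7)–(8) reduce to the strategies of [1].

### C. Beyond edge objectives

Call $f:2^V\to[0,1]$ a *supermodular objective* if $f(\varnothing)=0$, $f(V)=1$, and

$$f(S\cup\{i\})-f(S)\le f(T\cup\{i\})-f(T)\quad\text{whenever }S\subseteq T\subseteq V\setminus\{i\}.$$

Taking $S=\varnothing$ shows that $f$ is nondecreasing. Besides $f_G$, an example is the fraction of the total weight of a nonnegatively weighted hypergraph that lies inside $S$.

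Let $P_i^\sigma$ be the set of nodes preceding $i$ in $\sigma$, and put $w_i^\sigma=f(P_i^\sigma\cup\{i\})-f(P_i^\sigma)$. Choose a list $0=z_0<z_1<\dots<z_K$ containing all the numbers $w_i^\sigma$, and let $c_k=z_k-z_{k-1}$. Define the index $k_i^\sigma$ by $w_i^\sigma=z_{k_i^\sigma}$.

The profile of $\mu$ is now $p_{ik}=\mathbb P_{\sigma\sim\mu}(k_i^\sigma\ge k)$, and $\mathcal P(f)$ is the polytope of profiles. Sums over $(i,k)$ range over $V\times[K]$.

**Theorem 3.2.** *Replace $f_G$ in (2) by a supermodular objective $f$. Then the game has an equilibrium, with payoff*

$$\min_{p\in\mathcal P(f)}\ \sum_{i,k}c_kH(p_{ik}).\tag{9}$$

*All other conclusions of Theorem 3.1 hold, with $k_i^\sigma$ in place of $d_i^\sigma$ and with*

$$\xi_i(u)=\frac1Q\sum_{k=1}^Kc_k(g_{ik}-u)_+,\qquad Q=\frac12\sum_{j,k}c_kg_{jk}^2.\tag{10}$$

For additive $f$, formula (9) gives the classical payoff $H(1)$. For the weakest-link objective $f(S)=1_{\{S=V\}}$, it gives the known payoff $nH(1/n)$; see [13, Theorems 1 and 2].

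## IV. The Role of Network Structure

We now return to graphs and evaluate (5). For $r\ge2$, define

$$\kappa_r=\frac2{r-1}\sum_{j=1}^{r-1}H\Big(\frac jr\Big),\qquad \kappa_\infty=2\int_0^1H(p)\,dp=\begin{cases}1-\frac YX+\frac{Y^2}{3X^2},&X\ge Y,\\[0.5ex] \frac X{3Y},&X<Y.\end{cases}\tag{11}$$

Thus $\kappa_2=\gamma$, and $\kappa_r\to\kappa_\infty$ as $r\to\infty$. For $X\le\frac r{r-1}Y$ we have $\kappa_r=\frac{2r-1}{6r}\frac XY$.

**Theorem 4.1.** *The following hold for all $X,Y>0$.*

*(a) The complete graph $K_r$ has value $\kappa_r$. More generally, suppose that $G$ is $r$-colorable and has a family of $r$-cliques covering every edge the same positive number of times. Then $S^*(G)=\kappa_r$.*

*(b) For odd $n\ge3$, the cycle $C_n$ has value $H\big(\frac{n-1}{2n}\big)+H\big(\frac{n+1}{2n}\big)$.*

Part (a) applies, for example, to every 3-colorable triangulation of the sphere. In part (b), the value equals $(1+n^{-2})\frac X{4Y}$ when $X\le\frac{2n}{n+1}Y$.

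**Theorem 4.2.** *The following hold in every Network General Lotto game $(X,Y,G)$ with $n$ nodes.*

*(a) $S^*(G)\ge\gamma$, with equality if and only if $\chi_f(G)\le\max\{2,X/Y\}$.*

*(b) $S^*(G)\le\kappa_{\chi(G)}\le\kappa_n\le\kappa_\infty\le\frac43\gamma$. Moreover, $\kappa_n<\gamma_n$ whenever $n\ge3$.*

*(c) Suppose that $G$ has no isolated nodes. Let $A$ and $D$ be its adjacency and degree matrices, and let $\lambda<0$ be the least eigenvalue of $D^{-1/2}AD^{-1/2}$. Then $S^*(G)\ge\kappa_\infty-|\lambda|/4$.*

The inequality in (a) is from [1], and our addition is the equality condition. When $X\le2Y$, every non-bipartite network is strictly easier to defend than a bipartite one. For a given non-bipartite network, this advantage disappears exactly when $X$ reaches $\chi_f(G)\,Y$.

By Theorem 4.1(a), the bounds $\kappa_{\chi(G)}$ and $\kappa_n$ are attained, and $\kappa_\infty$ is the supremum of the value over all graphs. The degree-proportional defense of [1] guarantees $\gamma$ on every graph, so by (b) it always secures at least three quarters of the value.

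Part (c) shows that a high value does not require a dense network. Arbitrarily large non-bipartite $d$-regular Ramanujan graphs exist for infinitely many $d$ [10]. They have $|\lambda|\le2/\sqrt d$, so their value is within $1/(2\sqrt d)$ of $\kappa_\infty$.

## V. Analysis and Proofs

We prove Theorem 3.2 first and obtain Theorem 3.1 as a special case. We then prove the results of Section IV.

### A. Ordered allocation strategies

The following property of supermodular functions is classical [3], [15].

**Lemma 5.1.** *For every ordering $\sigma$ and every $S\subseteq V$, we have $f(S)\le\sum_{i\in S}w_i^\sigma$. Equality holds when $S$ is an initial segment of $\sigma$.*

*Proof.* Add the elements of $S$ one at a time in the order $\sigma$. Adding $i$ increases $f$ by $f((P_i^\sigma\cap S)\cup\{i\})-f(P_i^\sigma\cap S)$. This is at most $w_i^\sigma$ by supermodularity, and it equals $w_i^\sigma$ if $P_i^\sigma\subseteq S$. ∎

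We will also use the identity

$$H(p)=\max_{0\le g\le1}\Big(gp-\frac\tau2g^2\Big),\qquad p\ge0,\tag{12}$$

in which the unique maximizer is $g=h(p)$.

The minimum in (9) exists by compactness. Fix a minimizing distribution $\mu$ with profile $p$, let $g_{ik}=h(p_{ik})$, and let $v$ be the minimum value. Lemma 5.1 with $S=V$ gives $\sum_{i,k}c_kp_{ik}=1$, so $Q>0$. By (12),

$$v=W-\tau Q,\qquad\text{where }\ W=\sum_{i,k}c_kg_{ik}p_{ik}.\tag{13}$$

The objective in (9) has gradient $(c_kg_{ik})$ at $p$. Its derivative in the direction of any other profile is nonnegative. Applying this to the profile of a single ordering gives

$$\sum_{i\in V}\sum_{k=1}^{k_i^\sigma}c_kg_{ik}\ \ge\ W\qquad\text{for every ordering }\sigma.\tag{14}$$

Now consider the ranks in (8), where $p_{i0}=1$ and $p_{i,K+1}=0$. The event $k_i^\sigma=k$ has probability $p_{ik}-p_{i,k+1}$. Conditional on it, $\mathbf t_i$ is uniform on $[p_{i,k+1},p_{ik}]$. Hence $\mathbf t_i$ is uniform on $[0,1]$, and almost surely

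$$1_{\{k_i^\sigma\ge k\}}=1_{\{\mathbf t_i<p_{ik}\}}\quad(k\in[K]),\qquad\text{so that}\qquad w_i^\sigma=\sum_{k=1}^Kc_k1_{\{\mathbf t_i<p_{ik}\}}.\tag{15}$$

### B. Equilibrium characterizations on arbitrary graphs

*Proof of Theorem 3.2.* Let $F^*_{\mathcal X}$ and $F^*_{\mathcal Y}$ be the strategies (7) and (8). We check the budgets, show that each player can enforce the payoff $v$, and then prove uniqueness of the defender's marginals.

*Step 1: budgets.* Each $\xi_i$ is continuous and nonincreasing. It vanishes for $u\ge\min\{1,1/\tau\}$, because $g_{ik}\le\min\{1,1/\tau\}$. By (10), $\sum_i\int_0^\infty\xi_i(u)\,du=1$. Therefore

$$\mathbb E\sum_i\mathbf x_i=X,\qquad \mathbb E\sum_i\mathbf y_i=X\sum_i\int_0^1\xi_i(t/\tau)\,dt=X\tau=Y.$$

*Step 2: the attacker concedes at most $v$, even if it loses all ties.* Fix $x\in\mathbb R_+^n$ and let $q_i=\min\{u\ge0:X\xi_i(u)\le x_i\}$. Then $q_i\in[0,1]$, and $\mathbf y_i\le x_i$ holds exactly when $\mathbf t_i\ge\tau q_i$. Apply Lemma 5.1 with the ordering drawn by the attacker, and use (15):

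$$\pi_{\mathcal X}(x,F^*_{\mathcal Y})\le\sum_i\mathbb E\big[w_i^\sigma1_{\{\mathbf t_i\ge\tau q_i\}}\big]=\sum_{i,k}c_k(p_{ik}-\tau q_i)_+ .$$

For $q\in[0,1]$ and $g=h(p)$, we have

$$(p-\tau q)_+=g(p-\tau g)+\tau(g-q)_+ .$$

Indeed, if $p\le\tau$ then $\tau g=p$, and if $p>\tau$ then $g=1$ and both sides equal $p-\tau q$. Summing this identity gives

$$\pi_{\mathcal X}(x,F^*_{\mathcal Y})\le W-2\tau Q+\tau Q\sum_i\xi_i(q_i)\le W-2\tau Q+\frac{\tau Q}X\sum_ix_i .$$

The expectation of the right side under any $F_{\mathcal X}\in\mathbb F(X)$ is at most $W-\tau Q=v$.

*Step 3: the defender secures at least $v$, even if it loses all ties.* Fix $y\in\mathbb R_+^n$, and now let $q_i=\min\{u\ge0:X\xi_i(u)\le y_i\}\in[0,1]$. Then $\mathbf x_i>y_i$ holds exactly when $\mathbf u<q_i$.

Let $\sigma$ list the nodes by nonincreasing $q_i$. For every $u$, the set $\{i:u<q_i\}$ is an initial segment of $\sigma$. By the monotonicity of $f$ and the equality case of Lemma 5.1,

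$$\pi_{\mathcal X}(F^*_{\mathcal X},y)\ge\mathbb E\,f(\{i:\mathbf u<q_i\})=\sum_iw_i^\sigma q_i=\sum_i\sum_{k=1}^{k_i^\sigma}c_kq_i .$$

Insert the bound $q_i\ge g_{ik}-(g_{ik}-q_i)_+$, and extend the subtracted sum to all $k\in[K]$. By (14) and (10),

$$\pi_{\mathcal X}(F^*_{\mathcal X},y)\ge W-Q\sum_i\xi_i(q_i)\ge W-\frac QX\sum_iy_i .$$

The expectation of the right side under any $F_{\mathcal Y}\in\mathbb F(Y)$ is at least $W-\tau Q=v$.

Since $f$ is nondecreasing, Steps 1–3 show that $(F^*_{\mathcal X},F^*_{\mathcal Y})$ is an equilibrium with payoff $v$ under every tie rule.

*Step 4: the defender's marginals are unique.* Let $F\in\mathbb F(X)$ be an equilibrium strategy of the defender. It guarantees $v$, and it still does so if all ties are given to the defender.

The function $\rho(Z)=\inf_{F_{\mathcal Y}\in\mathbb F(Z)}\pi_{\mathcal X}(F,F_{\mathcal Y})$ is finite and nonincreasing on $[0,\infty)$. It is convex, because the attacker can mix strategies. It therefore has a subgradient $-\ell\le0$ at $Y>0$. Since $\pi_{\mathcal X}(F,y)\ge\rho(\sum_iy_i)$ and $\rho(Y)\ge v$,

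$$\pi_{\mathcal X}(F,y)+\ell\sum_iy_i\ge v+\ell Y\qquad\text{for all }y\in\mathbb R_+^n.\tag{16}$$

Put $T_i(s)=\mathbb P_{\mathbf x\sim F}(\mathbf x_i\ge s)$ and $\alpha_i(z)=\inf_{s\ge0}\{zT_i(s)+\ell s\}$ for $z\ge0$. The function $\alpha_i$ is concave, nondecreasing and 1-Lipschitz, with $\alpha_i(0)=0$. Hence the slopes

$$\hat g_{ik}=\frac{\alpha_i(z_k)-\alpha_i(z_{k-1})}{c_k}$$

lie in $[0,1]$ and are nonincreasing in $k$.

For every $\sigma$, Lemma 5.1 gives $\pi_{\mathcal X}(F,y)\le\sum_iw_i^\sigma T_i(y_i)$. Substituting in (16) and taking the infimum over $y$ gives $\sum_i\alpha_i(w_i^\sigma)\ge v+\ell Y$. Averaging over $\sigma\sim\mu$, we obtain

$$\sum_{i,k}c_k\hat g_{ik}p_{ik}\ge v+\ell Y.\tag{17}$$

For $u\in(0,1)$, let $\zeta_i(u)=\sup\{s\ge0:T_i(s)>u\}$. This is the decreasing quantile function of $\mathbf x_i$ under $F$, so $\zeta_i(\mathbf u)$ has the same law as $\mathbf x_i$. Letting $s$ decrease to $\zeta_i(u)$ in the definition of $\alpha_i$ gives $\alpha_i(z)\le zu+\ell\zeta_i(u)$. Because the slopes are nonincreasing, it follows that

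$$\ell\,\zeta_i(u)\ge\max_{0\le k\le K}\big(\alpha_i(z_k)-z_ku\big)=\sum_{k=1}^Kc_k(\hat g_{ik}-u)_+ .\tag{18}$$

Integrating over $u$ and summing over $i$ yields $\ell X\ge\frac12\sum_{i,k}c_k\hat g_{ik}^2$. Combining this with (17), $Y=\tau X$ and (12), we get

$$v\le\sum_{i,k}c_k\hat g_{ik}p_{ik}-\tau\ell X\le\sum_{i,k}c_k\Big(\hat g_{ik}p_{ik}-\frac\tau2\hat g_{ik}^2\Big)\le\sum_{i,k}c_kH(p_{ik})=v.$$

Equality holds throughout. Uniqueness of the maximizer in (12) gives $\hat g=g$. Then $\ell X=Q>0$, and (18) is an equality for almost every $u$. Thus $\zeta_i=X\xi_i$ almost everywhere. ∎

*Proof of Theorem 3.1.* The objective $f_G$ is supermodular, with $w_i^\sigma=d_i^\sigma/m$. Apply Theorem 3.2 with $z_k=k/m$ and $K=n-1$. Then $c_k=1/m$ and $k_i^\sigma=d_i^\sigma$, and all coordinates with $k>d_i$ vanish. Formulas (9) and (10) become (5) and (6). ∎

### C. Exact values and sharp bounds

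To compare different graphs, we describe a random ordering by its ranks. Call a random vector $\mathbf t\in[0,1]^V$ a *rank vector* if each coordinate is uniform on $[0,1]$, and define

$$\Phi_G(\mathbf t)=\frac1m\sum_{\{i,j\}\in E}\mathbb E\,h(\min\{\mathbf t_i,\mathbf t_j\})=\frac1\tau\int_0^\tau\mathbb E\,f_G(\{i:\mathbf t_i\ge s\})\,ds.\tag{19}$$

The two expressions agree because $h(t)=\frac1\tau\int_0^\tau1_{\{t\ge s\}}\,ds$.

**Lemma 5.2.** *Every rank vector satisfies $\Phi_G(\mathbf t)\ge S^*(G)$, and the rank vector in (8) attains equality.*

*Proof.* Charge each edge to its later endpoint. For every ordering $\sigma$ and every $t\in[0,1]^V$, this gives

$$\sum_{\{i,j\}\in E}h(\min\{t_i,t_j\})\le\sum_i\sum_{k=1}^{d_i}1_{\{d_i^\sigma\ge k\}}h(t_i),\tag{20}$$

with equality if $\sigma$ lists the nodes by nonincreasing $t_i$.

Given a rank vector, choose $\sigma$ in this way, breaking ties by index, and let $p'$ be the profile of its law. Since $h$ is nondecreasing and $\mathbf t_i$ is uniform, every event $B$ satisfies

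$$\mathbb E[1_Bh(\mathbf t_i)]\ge\int_0^{\mathbb P(B)}h(t)\,dt=H(\mathbb P(B)).$$

Hence $\Phi_G(\mathbf t)\ge\frac1m\sum_{i,k}H(p'_{ik})\ge S^*(G)$ by (5).

For the pair $(\sigma,\mathbf t)$ in (8), equation (15) shows that the right side of (20) has expectation $\sum_{i,k}H(p_{ik})=mS^*(G)$. This gives the reverse inequality for that rank vector. ∎

**Lemma 5.3.** *Let $r\ge2$.*

*(i) Every $r$-colorable graph $G$ satisfies $S^*(G)\le\kappa_r$.*

*(ii) For any rank vector $\mathbf t$ on $K_r$, put $M(s)=|\{i:\mathbf t_i<s\}|$. Then*

$$\Phi_{K_r}(\mathbf t)\ge\kappa_r+\frac{2}{\tau r(r-1)}\int_0^{\min\{\tau,1/r\}}\mathbb E\binom{M(s)}2\,ds.\tag{21}$$

*Proof.* (i) We use stratified sampling. Let $\phi:V\to[r]$ be a proper coloring, let $\theta$ be a uniformly random permutation of $[r]$, and let $\mathbf u$ be an independent uniform sample from $[0,1]$. Then $\mathbf t^0_i=(\theta(\phi(i))-\mathbf u)/r$ defines a rank vector.

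On any edge, the smaller of the two permuted colors equals $j$ with probability $(r-j)/\binom r2$. In that case the smaller rank is uniform on $[(j-1)/r,j/r]$. Summation by parts gives

$$\Phi_G(\mathbf t^0)=\frac2{r-1}\sum_{j=1}^{r-1}(r-j)\Big(H\big(\tfrac jr\big)-H\big(\tfrac{j-1}r\big)\Big)=\kappa_r .$$

Now apply Lemma 5.2.

(ii) By (19), $\Phi_{K_r}(\mathbf t)=\frac2{\tau r(r-1)}\int_0^\tau\mathbb E\binom{r-M(s)}2\,ds$. Let $M^0(s)$ be the corresponding count for the vector $\mathbf t^0$ on $K_r$. Both $M(s)$ and $M^0(s)$ have mean $r\min\{s,1\}$. Using $\binom{r-M}2=\binom r2-(r-1)M+\binom M2$, we obtain

$$\Phi_{K_r}(\mathbf t)-\kappa_r=\frac2{\tau r(r-1)}\int_0^\tau\left(\mathbb E\binom{M(s)}2-\mathbb E\binom{M^0(s)}2\right)ds.$$

The variable $M^0(s)$ takes at most two values, and they are consecutive integers. Jensen's inequality, applied to the piecewise linear interpolation of $M\mapsto\binom M2$, therefore shows that the integrand is nonnegative. For $s\le1/r$ we have $M^0(s)\le1$, so the subtracted term is zero. This proves (21). ∎

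*Proof of Theorem 4.1.* (a) Lemma 5.3(i) gives the upper bound. Since the cliques cover all edges equally often, $\Phi_G(\mathbf t)$ is the average of $\Phi_C(\mathbf t)$ over the cliques $C$ in the family. Each term is at least $\kappa_r$ by (21), so Lemma 5.2 gives the lower bound.

(b) For $p\in\mathcal P(C_n)$, put $b=\frac1n\sum_ip_{i2}$. Then $\frac1n\sum_ip_{i1}=1-b$. In any ordering, the nodes of back-degree two form an independent set, so $b\le\frac{n-1}{2n}$. By Jensen's inequality, the objective in (5) is at least $H(b)+H(1-b)$. This expression is nonincreasing for $b\le1/2$, which proves the lower bound.

For the upper bound, take an ordering that ends with an independent set of size $(n-1)/2$. These nodes have back-degree two and account for all edges but one. Exactly one further node therefore has back-degree one. Applying a uniformly random rotation of the cycle gives $p_{i2}=\frac{n-1}{2n}$ and $p_{i1}=\frac{n+1}{2n}$ at every node. ∎

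*Proof of Theorem 4.2.* (a) Since $\gamma=\frac1\tau\int_0^\tau(1-2s)_+\,ds$, every rank vector satisfies

$$\Phi_G(\mathbf t)-\gamma=\frac1{m\tau}\sum_{\{i,j\}\in E}\int_0^\tau\Big(\mathbb P(\mathbf t_i\ge s,\ \mathbf t_j\ge s)-(1-2s)_+\Big)ds.$$

Each integrand is continuous in $s$, and it is nonnegative by the union bound. For $s\le1/2$ it equals $\mathbb P(\mathbf t_i<s,\ \mathbf t_j<s)$. In particular, $S^*(G)\ge\gamma$.

Put $s_0=\min\{\tau,1/2\}$, so that $1/s_0=\max\{2,X/Y\}$. If $S^*(G)=\gamma$, then for a minimizing rank vector all integrands vanish at $s_0$. Thus $\{i:\mathbf t_i<s_0\}$ is almost surely independent. It contains each node with probability $s_0$, so $\chi_f(G)\le1/s_0$.

Conversely, suppose that $\chi_f(G)\le1/s_0$. After deleting nodes at random if necessary, we have a random independent set $I$ that contains each node with probability exactly $s_0$. With an independent uniform sample $\mathbf u$, set $\mathbf t_i=s_0\mathbf u$ for $i\in I$, and $\mathbf t_i=s_0+(1-s_0)\mathbf u$ otherwise. This is a rank vector, and all integrands vanish on $[0,s_0]$. If $s_0<\tau$, then $s_0=1/2$ and $\mathbb P(\mathbf t_i\ge\frac12,\ \mathbf t_j\ge\frac12)=0$ on each edge. The integrands then vanish on $[s_0,\tau]$ as well. Hence $S^*(G)=\gamma$.

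(b) The first inequality is Lemma 5.3(i). As $K_r$ is $(r+1)$-colorable, the same lemma and Theorem 4.1(a) give $\kappa_r\le\kappa_{r+1}$. Thus $\kappa_{\chi(G)}\le\kappa_n\le\kappa_\infty$.

Next, (11) can be written as

$$\kappa_\infty=\frac1\tau\int_0^\tau(1-s)_+^2\,ds.\tag{22}$$

For $\tau\ge1/2$, this is at most $\frac1{3\tau}=\frac43\gamma$. For $\tau\le1/2$, it equals $\gamma+\tau^2/3$, and $\tau^2\le1-\tau=\gamma$.

Finally, $\gamma_n$ is the value of $H(p)/p$ at $p=(n-1)/n$. The number $\kappa_n$ is the weighted average of $H(p)/p$ over $p=j/n$ for $1\le j\le n-1$, with weights $\frac{2j}{n(n-1)}$. Since $H(p)/p$ is strictly increasing, $\kappa_n<\gamma_n$ for $n\ge3$.

(c) We use the standard eigenvalue estimate for the number of edges inside a set. For $S\subseteq V$, put $\nu(S)=\frac1{2m}\sum_{i\in S}d_i$ and $e=1_S-\nu(S)1_V$. Then $1_V^\top Ae=0$ and $e^\top De=2m\,\nu(S)(1-\nu(S))$. Hence

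$$f_G(S)=\frac{1_S^\top A1_S}{2m}=\nu(S)^2+\frac{e^\top Ae}{2m}\ge\nu(S)^2-\frac{|\lambda|}4 .$$

For any rank vector, the set $S=\{i:\mathbf t_i\ge s\}$ has $\mathbb E\,\nu(S)=(1-s)_+$. By Jensen's inequality, $\mathbb Ef_G(S)\ge(1-s)_+^2-|\lambda|/4$. The claim follows from (19), (22) and Lemma 5.2. ∎

## VI. Complexity of Computing the Value

In this section, we show that evaluating (5) is hard at every budget ratio. We use one external result, the gap version of 3-coloring on graphs of bounded degree ([14]; see [4] for degree five).

> There are constants $\Delta$ and $\eta>0$ for which it is NP-hard to distinguish the following two cases, given a graph of maximum degree at most $\Delta$. In the *yes* case, the graph is 3-colorable. In the *no* case, every assignment of three colors leaves at least a fraction $\eta$ of the edges monochromatic.

**Theorem 6.1.** *Fix $X,Y>0$ and an integer $r\ge\max\{3,X/Y\}$. There is $\varepsilon>0$, depending only on $r$ and $X/Y$, such that it is NP-hard to distinguish graphs with $S^*(G)=\kappa_r$ from graphs with $S^*(G)\ge\kappa_r+\varepsilon$.*

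*Proof.* Let $\Gamma_0$ be an instance of the gap problem, with $m_0\ge1$ edges and with its isolated nodes removed.

*Step 1: from three colors to $r$ colors.* We extend $\Gamma_0$ to a graph $\Gamma$. For each node $a$, add a clique $R_a$ of $r-3$ new nodes. For each edge $ab$, add a new node $o_{ab}$ adjacent to $a$ and $b$, and join each of $a,b,o_{ab}$ to all of $R_a\cup R_b$. Call $\{a,b,o_{ab}\}\cup R_a\cup R_b$ the *gadget* of $ab$. Every node lies in at most $\Delta$ gadgets, and $\Gamma$ has $O(m_0)$ nodes and edges.

In the yes case, $\Gamma$ is $r$-colorable. Extend a 3-coloring of $\Gamma_0$ to the nodes $o_{ab}$, and use the remaining $r-3$ colors on each $R_a$.

In the no case, suppose that $\Gamma$ has a proper $r$-coloring after a node set $B$ is deleted. If $\{a\}\cup R_a$ avoids $B$, then exactly three colors are missing from $R_a$, and $a$ has one of them. Label $a$ by 1, 2 or 3 according to the position of its color in this triple, listed in increasing order. Label the other nodes of $\Gamma_0$ arbitrarily.

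If the gadget of $ab$ avoids $B$, then the triples of $a$ and $b$ both consist of the colors of $a,b,o_{ab}$. So $a$ and $b$ get different labels. At most $\Delta|B|$ edges therefore have equal labels at their ends, and

$$|B|\ge\eta m_0/\Delta.\tag{23}$$

*Step 2: the network.* We adapt the classical encoding of colorings as independent sets. For each node $a$ of $\Gamma$, create an $r$-clique $C_a=\{(a,j):j\in\mathbb Z_r\}$. For each edge $ab$ of $\Gamma$ and each $j\in\mathbb Z_r$, create an $r$-clique $C_{ab,j}$ consisting of $(a,j)$, $(b,j)$ and $r-2$ new nodes. Let $G$ be the union of these cliques. They partition the edges of $G$, and there are $O(m_0)$ of them.

In the yes case, let $\phi$ be a proper coloring of $\Gamma$ by $\mathbb Z_r$. Color $(a,j)$ by $\phi(a)+j$, and complete each $C_{ab,j}$ with its unused colors. This is a proper $r$-coloring of $G$, so $S^*(G)=\kappa_r$ by Theorem 4.1(a).

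In the no case, let $I$ be any set of nodes of $G$. Call one of the constructed cliques *bad* if it does not contain exactly one node of $I$. Form a set $B$ by taking the node $a$ for each bad $C_a$, and one of $a,b$ for each bad $C_{ab,j}$. Give each $a\notin B$ the unique color $j$ with $(a,j)\in I$. This properly colors $\Gamma-B$, because two adjacent nodes of color $j$ would make $C_{ab,j}$ bad.

By (23), at least $\eta m_0/\Delta$ cliques are bad. So there is a constant $\beta\in(0,1]$, depending only on $r$, such that for every $I$ at least a fraction $\beta$ of the cliques are bad.

*Step 3: the gap.* Remain in the no case, and let $\mathbf t$ be any rank vector on $G$. For $s\le1/r$, take $I=\{i:\mathbf t_i<s\}$ and put $M_C(s)=|I\cap C|$, so that $\mathbb E M_C(s)=rs$. Every integer $M\ge0$ satisfies

$$1_{\{M\ne1\}}\le(M-1)^2=1-M+2\binom M2 .$$

Averaging over the cliques and taking expectations gives

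$$\operatorname{avg}_C\ \mathbb E\binom{M_C(s)}2\ge\frac12(\beta-1+rs)_+ .$$

The right side has integral $\beta^2/(4r)$ over $[0,1/r]$. Since $1/r\le\tau$, averaging (21) over the cliques yields

$$\Phi_G(\mathbf t)\ge\kappa_r+\varepsilon,\qquad\text{where }\ \varepsilon=\frac{\beta^2}{2\tau r^2(r-1)} .$$

By Lemma 5.2, $S^*(G)\ge\kappa_r+\varepsilon$. The construction of $G$ takes polynomial time, which completes the proof. ∎

## VII. Conclusion and Future Research

We solved the Network General Lotto game on all graphs and for all positive budgets, and extended the solution to supermodular objectives. A single convex program over random orderings determines the value and a pair of equilibrium strategies. Complete graphs have the highest value among networks of a given size. The fractional chromatic number marks the budget ratio at which a non-bipartite network loses its advantage over a bipartite one.

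Several questions remain. We have not determined whether the attacker's equilibrium marginals are unique. The value can be approximated within a factor $4/3$ without inspecting the graph, while Theorem 6.1 rules out a polynomial-time approximation scheme unless P = NP. We do not know the best factor achievable in polynomial time. Our strategies also meet the budgets only in expectation, so they do not settle the Colonel Blotto version of the game.

## References

[1] A. Aghajan, K. Paarporn, and J. R. Marden. The defense of networked targets in General Lotto games. arXiv:2306.06485, 2023.

[2] J. M. Altschuler and E. Boix-Adserà. Hardness results for multimarginal optimal transport problems. arXiv:2012.05398, 2020.

[3] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

[4] U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan. Approximating the domatic number. *SIAM Journal on Computing*, 32(1):172–195, 2002.

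[5] S. Hart. Discrete Colonel Blotto and General Lotto games. *International Journal of Game Theory*, 36:441–460, 2008.

[6] P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35(1):73–101, 1964.

[7] D. Kovenock and B. Roberson. The optimal defense of networks of targets. *Economic Inquiry*, 56(4):2195–2211, 2018.

[8] D. Kovenock and B. Roberson. Generalizations of the General Lotto and Colonel Blotto games. *Economic Theory*, 71:997–1032, 2021.

[9] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

[10] A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8(3):261–277, 1988.

[11] R. B. Myerson. Incentives to cultivate favored minorities under alternative electoral systems. *American Political Science Review*, 87(4):856–869, 1993.

[12] K. Paarporn, R. Chandan, M. Alizadeh, and J. R. Marden. Characterizing the interplay between information and strength in Blotto games. arXiv:1909.03382, 2019.

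[13] K. Paarporn and J. R. Marden. Move over, Prisoner's Dilemma: Colonel Blotto has arrived. arXiv:2603.25979, 2026.

[14] E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 4:133–157, 1994.

[15] L. S. Shapley. Cores of convex games. *International Journal of Game Theory*, 1:11–26, 1971.

[16] F. Shojaeighadikolaei and K. Paarporn. Networked multi-resource defense capabilities in a General Lotto game. arXiv:2608.28732, 2026.

[17] R. Siegel. Asymmetric all-pay auctions with interdependent valuations. *Journal of Economic Theory*, 153:684–702, 2014.
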